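# Sharp Rates of Finite Adaptability for Nondegenerate Stochastic Mathematical Programs with Complementarity Constraints and Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the cost of fixing lower-level decisions in advance in a stochastic program with complementarity constraints and recourse. We allow a menu of $K$ decisions, so that $K=1$ gives the here-and-now model and $K=\infty$ a wait-and-see model. We assume smooth data, a continuous density, a uniform P-function, and a quadratic or exact linear recourse cost. We also impose a nondegeneracy condition, which is automatic for a class of models with additive noise. We show that the gap between the optimal values has exact order $K^{-2/Q}$. Here $Q$ counts the positive variables and the binding constraints of the wait-and-see solution, each count being capped by the dimension of the noise. When no capping occurs, we compute the leading constant up to the factor $\Gamma(2+2/Q)$ by means of Monte Carlo menus. In that case we also prove that the scaled gap converges, provided that the recourse cost is linear or the constraint noise is additive.

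**Key words.** Stochastic mathematical program with complementarity constraints, here-and-now, wait-and-see, recourse, finite adaptability, Monte Carlo sampling, quantization.

## 1 Introduction

Two models are central to the study of stochastic mathematical programs with equilibrium constraints. In the *lower-level wait-and-see* model, the lower-level decision is computed after the random event. In the *here-and-now* model, it is fixed beforehand, and complementarity is restored by a costly recourse. Lin et al. [11] treated both models. Lin and Fukushima [12] replaced the linear recourse cost by a quadratic one, eliminated the recourse, and approximated the resulting semi-infinite program by sampling and penalization. Sample average approximations of related models were analyzed in [13, 17]. Here we ask how much of the decision must be postponed in order to pass from one model to the other.

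Consider the problem

$$
\begin{aligned}
\min\quad & \mathbb E[f(x,y(\omega),\omega)+R(z(\omega))]\\
\text{s.t.}\quad & x\in\mathcal X,\quad y(\cdot)\text{ takes at most }K\text{ values},\\
& 0\le y(\omega)\perp F(x,y(\omega),\omega)+z(\omega)\ge0,\quad z(\omega)\ge0,\quad \omega\in\Omega\ \text{ a.s.},
\end{aligned}\tag{1.1}
$$

where $\mathcal X\subset\Re^n$ and $\Omega\subset\Re^l$ are nonempty compact sets, $F$ takes values in $\Re^m$, and $R(z)$ is $d^Tz$ or $\sigma\|z\|^2$. We call the values of $y(\cdot)$ *plans*, and a finite set of plans a *menu*. For $K=1$, the two choices of $R$ give the two here-and-now formulations in [12].

As observed in [12], a recourse for a plan $y$ exists exactly when $y\ge0$ and $y\circ F(x,y,\omega)\le0$, where $\circ$ is the Hadamard product. We then call $y$ *admissible*. The least recourse is $u:=\max\{-F(x,y,\omega),0\}$. Put

$$
\Phi(x,y,\omega):=\begin{cases}f(x,y,\omega)+R(u)&\text{if $y$ is admissible},\\+\infty&\text{otherwise.}\end{cases}
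$$

The optimal value of (1.1) and its unrestricted counterpart are

$$
v_K:=\inf_{x\in\mathcal X,\ |\mathcal M|\le K}\mathbb E\Big[\min_{c\in\mathcal M}\Phi(x,c,\omega)\Big],\qquad
v_\infty:=\min_{x\in\mathcal X}V(x),\quad V(x):=\mathbb E\Big[\min_y\Phi(x,y,\omega)\Big].
$$

The plan $y=0$ is always admissible, so $v_K<\infty$. Our subject is the gap $\Delta_K:=v_K-v_\infty$.

Let $s$ be the number of positive components of the best plan for $(x,\omega)$, and let $a$ be the number of these components for which $F_i=0$. Define

$$
Q:=\min_{x\in\arg\min V}\ \operatorname*{ess\,sup}_{\omega}\ \big(\min\{l,s\}+\min\{l,a\}\big).\tag{1.2}
$$

If $Q=0$, the plan $y=0$ suffices. For $Q\ge1$, under the smoothness, P-function, recourse and regularity assumptions of Section 2, we obtain the following results.

- The gap $\Delta_K$ lies between two positive multiples of $K^{-2/Q}$ (Theorem 3.1). In particular, linear and quadratic recourse can give different exponents for the same data.
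- If $s\le l$ almost surely, an explicit integral of Lagrange multipliers and determinants gives the leading constant up to the factor $\Gamma(2+2/Q)$ (Theorem 4.1). This factor is below $1.05$ for $Q\ge20$. The upper bound comes from randomly drawn menus.
- If, in addition, the recourse cost is linear or the noise enters $F$ additively, then $K^{2/Q}\Delta_K$ converges (Theorem 4.2).
- If $s\le l$, the recourse cost is linear, and the $y$-derivatives of $f$ and $F$ are deterministic, the limit is the above integral times a universal constant. We find this constant in dimensions one and two, and asymptotically in high dimensions (Theorem 4.3).

Menus were introduced into robust optimization by Bertsimas and Caramanis [1] under the name *finite adaptability*. Their asymptotic optimality is examined in [9], and stochastic and partition-based versions in [14, 15]. For Lipschitz costs and a fixed action set, rounding gives an error $O(K^{-1/m})$ [16]. We know of no earlier result that identifies the exponent (1.2).

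The closest sharp results are Zador's theorem on quantization [5, 19] and its versions for locally quadratic and Riemannian losses [7, 10]. They do not cover (1.1). Our loss is infinite on one side of each binding constraint, linear on the other side, and quadratic in the remaining directions. Moreover, scenarios with the same best plan may have different binding constraints. From that theory we borrow the comparison of volume bounds with random coding [19] and the device of charging a price per point [6]. Competing sets of binding constraints are handled with Bush's orthogonal arrays [2].

We use the following notation. The probability measure is $p$, and $\partial_yF$, $\partial_\omega F$ are partial Jacobians. For an index set $S$, $\Re^S$ is the space of vectors vanishing outside $S$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Nondegeneracy Conditions

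The following assumptions are in force throughout.

**(A1)** The functions $f$ and $F$ are twice continuously differentiable on $\Re^{n+m+l}$. The measure $p$ has a density that is continuous and positive on an open set $\Omega_0\subseteq\Omega$ with $p(\Omega_0)=1$.

**(A2)** There is $\mu>0$ such that, for all $(x,\omega)\in\mathcal X\times\Omega$ and $y,y'\in\Re^m$,
$$\max_i\,(y_i-y_i')\big(F_i(x,y,\omega)-F_i(x,y',\omega)\big)\ge\mu\|y-y'\|^2 .$$

Taking $y'=0$ shows that admissible plans satisfy $\mu\|y\|\le\|F(x,0,\omega)\|$. They therefore lie in a fixed ball. Let $\Lambda$ be a common Lipschitz constant of the functions $f(x,\cdot,\omega)$ on this ball.

**(A3)** Either $R(z)=d^Tz$ with $\min_id_i>\Lambda/\mu$ (the *linear case*), or $R(z)=\sigma\|z\|^2$ with $\sigma>0$ (the *quadratic case*).

For fixed values of the other variables, the map $y_S\mapsto F_S$ inherits (A2). This has two consequences.

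**(P1)** For each $z_S$, the problem $0\le y_S\perp F_S(x,y,\omega)+z_S\ge0$ has a unique solution $y\in\Re^S$ [3, Section 3.5]. Applying (A2) to two solutions shows that it is $1/\mu$-Lipschitz in $z_S$.

**(P2)** The map $y_S\mapsto F_S$ is a $C^2$ diffeomorphism of $\Re^S$ with a $1/\mu$-Lipschitz inverse. Indeed, it multiplies distances by at least $\mu$, so it is an injective local diffeomorphism with closed range.

Let $\bar y$ solve $0\le y\perp F(x,y,\omega)\ge0$. An admissible $y$ solves the same problem with $F$ shifted by the vector $u$, so $\|y-\bar y\|\le\|u\|/\mu$. In the linear case this gives

$$
\Phi(x,y,\omega)-\Phi(x,\bar y,\omega)\ge(\mu\min_id_i-\Lambda)\,\|y-\bar y\|.\tag{2.1}
$$

Thus $\bar y$ is the unique best plan, and $v_\infty$ is the value of the lower-level wait-and-see model. By (P1), $\bar y$ is Lipschitz in $\omega$. In the quadratic case, the best plan may use recourse even when $\omega$ is known.

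The function $\Phi$ is lower semicontinuous with compact domain. By Fatou's lemma, $V$ is lower semicontinuous, so $\mathcal X^*:=\arg\min V$ is nonempty. Define the *loss*

$$
L(x,c,\omega):=\Phi(x,c,\omega)-\min_y\Phi(x,y,\omega),\qquad L(x,\mathcal M,\omega):=\min_{c\in\mathcal M}L(x,c,\omega).
$$

Then

$$
\Delta_K=\inf_{x\in\mathcal X,\ |\mathcal M|\le K}\big\{V(x)-v_\infty+\mathbb E[L(x,\mathcal M,\omega)]\big\}.\tag{2.2}
$$

Let $(x,\omega)\in\mathcal X\times\Omega_0$. Suppose that the best plan $Y=Y(x,\omega)$ is unique and that $F_i(x,Y,\omega)\ne0$ whenever $Y_i=0$. With $F$ evaluated at $(x,Y,\omega)$, put

$$
S:=\{i\mid Y_i>0\},\quad A:=\{i\in S\mid F_i=0\},\quad B:=S\setminus A,\quad Z:=\{i\notin S\mid F_i<0\},
$$

and $s:=|S|$, $a:=|A|$, $J:=\partial_{y_S}F_S$. By (P2), $z_S:=-F_S(x,y,\omega)$ and $y_Z$ are coordinates on $\Re^{S\cup Z}$. A plan near $Y$ is admissible exactly when it lies in $\Re^{S\cup Z}$ and $z_A\ge0$, $y_Z\ge0$. On such plans, $u$ equals $-F$ on $S\cup Z$ and zero elsewhere. Hence $\Phi$ agrees there with a $C^2$ function $\psi(z_S,y_Z)$.

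**Definition 2.1** *A pair $(x,\omega)$ as above is nondegenerate if, at $Y$,*
$$\lambda:=\nabla_{z_A}\psi>0,\qquad \gamma:=\nabla_{y_Z}\psi>0,\qquad H:=\nabla^2_{z_B}\psi\ \text{ is positive definite}.$$

For a plan $c$, we write

$$
\theta:=F_S(x,Y,\omega)-F_S(x,c,\omega),\qquad
g_\omega(\theta):=\begin{cases}\lambda^T\theta_A+\frac12\theta_B^TH\theta_B&\text{if }\theta_A\ge0,\\+\infty&\text{otherwise.}\end{cases}
$$

**Lemma 2.1** *All pairs near a nondegenerate pair are nondegenerate with the same index sets, and $Y$ is $C^1$ there. Uniformly for these pairs and for admissible $c$,*

$$
\|c-Y\|^2\le C\,L(x,c,\omega),\tag{2.3}
$$

$$
L(x,c,\omega)=(1+o(1))\big(g_\omega(\theta)+\gamma^Tc_Z\big)\quad\text{as }c-Y\to0.\tag{2.4}
$$

*Proof.* By the implicit function theorem, the equations $z_A=0$, $y_Z=0$, $\nabla_{z_B}\psi=0$ define an admissible $C^1$ plan $\tilde Y(x,\omega)$. Expand $\psi$ at $\tilde Y$. The remainder after $g_\omega(\theta)+\gamma^Tc_Z$ is $o(\|\theta_A\|+\|c_Z\|+\|\theta_B\|^2)$. Since $\lambda$, $\gamma$ and $H$ remain positive, this gives (2.4) for $\Phi(x,c,\omega)-\Phi(x,\tilde Y,\omega)$. It also gives (2.3) for this difference on a fixed small ball.

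Outside that ball, lower semicontinuity, compactness and uniqueness at the given pair bound the difference away from zero. Hence $\tilde Y=Y$. Since admissible plans are bounded, (2.3) holds for all of them. ■

**Definition 2.2** *A scenario $\omega$ is regular for $x$ if $(x,\omega)$ is nondegenerate and*
$$\operatorname{rank}\partial_\omega Y_S=\min\{l,s\},\qquad \operatorname{rank}\partial_\omega F_A(x,Y,\omega)=\min\{l,a\}.$$
*A point $x$ is regular if almost every scenario is regular for it and, in the quadratic case,*

- *$p(0<Y_i(x,\cdot)\le t)\le Ct$ for all $i$ and $t>0$;*
- *when $l<m$, finitely many sets on which $Y(x,\cdot)$ is Lipschitz cover almost all of $\Omega$.*

Differentiating $F_A(x,Y(x,\omega),\omega)=0$ gives

$$
\partial_\omega F_A=-\partial_{y_S}F_A\ \partial_\omega Y_S.\tag{2.5}
$$

So the second rank condition follows from the first when $s\le l$. The next result, proved in the appendix, shows that enough additive noise makes regularity automatic.

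**Proposition 2.1** *Every $x\in\mathcal X$ is regular in each of the following cases, where the block $\zeta$ may be absent.*

(i) *The linear case, with $\omega=(\omega^1,\zeta)$ and $F=F_0(x,y,\zeta)+\omega^1$.*

(ii) *The quadratic case, with $\omega=(\omega^1,\omega^2,\zeta)$, $F=F_0(x,y,\zeta)+\omega^1$, $f=f_0(x,y,\zeta)+y^T\omega^2$, and a bounded density.*

From now on, we assume that **every $x\in\mathcal X^*$ is regular and $Q\ge1$**. For a regular scenario, put $q(x,\omega):=\min\{l,s\}+\min\{l,a\}$, and let $Q(x)$ be the largest value of $q(x,\cdot)$. Regular scenarios form an open set on which $q(x,\cdot)$ is locally constant, so $Q=\min_{\mathcal X^*}Q(x)$. We write

$$\alpha:=2/Q,\qquad \mathcal X^{**}:=\{x\in\mathcal X^*\mid Q(x)=Q\}.$$

## 3 Monte Carlo Menus and the Order of the Gap

In the first two lemmas, a regular $x$ is fixed and omitted from the notation.

**Lemma 3.1** *Let $S\neq\emptyset$ and let $\epsilon>0$ be small. There is a menu of at most $C\epsilon^{-\min\{l,s\}}$ plans whose loss is at most $C\epsilon$ for almost every scenario with support $S$. If $A=\emptyset$, the loss is at most $C\epsilon^2$.*

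*Proof.* The plan $Y$ solves the problem in (P1) with $z_S=-F_S(Y,\omega)\ge0$. Increase each component of $z_S$ by $C_1\epsilon$, and let $y'\in\Re^S$ be the new solution. Then $\|y'-Y\|\le\sqrt m\,C_1\epsilon/\mu$, and $y_i'>0$ implies $F_i(y',\omega)\le-C_1\epsilon$.

Round $y'$ down to $c:=\epsilon\lfloor y'/\epsilon\rfloor$. If $c_i>0$, then $y_i'>0$. Hence $F_i(c,\omega)\le0$, provided that $C_1/\sqrt m$ exceeds a Lipschitz constant of $F$ on a neighborhood of the ball of admissible plans. So $c$ is admissible and $\|c-Y\|\le C\epsilon$. Its loss is at most $C\epsilon$, because $f+R(u)$ is Lipschitz on bounded sets.

If $A=\emptyset$, we are in the quadratic case. Then $f+R(u)$ has a Lipschitz gradient, whose $S$-part vanishes at $Y$. The loss is therefore at most $C\epsilon^2$.

Finally, the relevant values of $Y$ can be covered by $C\epsilon^{-\min\{l,s\}}$ balls of radius $\epsilon$. For $l<s$, this follows from the Lipschitz property of $Y$. The same bound then holds for the number of grid points used. ■

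A grid resolves all directions equally. Sampling exploits the fact that the directions in $B$ need much less resolution.

**Lemma 3.2** *There are random menus $\mathcal D_K$, independent of $\omega$, with $0\in\mathcal D_K$ and $|\mathcal D_K|\le CK$, such that the variables $K^{2/q(\omega)}L(\mathcal D_K,\omega)$, $K\ge1$, are uniformly integrable on $\{q\ge1\}$.*

*Proof.* We treat each pair $(S,A)$ with $S\ne\emptyset$ separately and take the union of the resulting menus with $\{0\}$. The plan $0$ has bounded loss, so we may assume that $K$ is large. Put $s':=\min\{l,s\}$ and $\rho:=K^{-1/q}$. Include the menu of Lemma 3.1 with $\epsilon:=K^{-1/s'}$.

If $a\ge s'$, then $q=2s'$. If $a=0$, then $q=s'$. In both cases the loss is at most $C\rho^2$, as required.

It remains to consider $1\le a<s'$. Here we are in the quadratic case, $q=s'+a$, and $\epsilon=o(\rho)$. Put $C_0:=\sqrt m/\mu$. The scenarios with $\min_{i\in S}Y_i\le C_0\rho$ have probability $O(\rho)$ and loss $O(\epsilon)$. On them, $L/\rho^2$ tends to zero in mean.

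Let $T$ be the closed $C_0\rho$-neighborhood in $\Re^S$ of the relevant values of $Y$. Its volume is at most $C\rho^{s-s'}$. Add to the menu $K$ independent uniform points of $T$.

Fix a scenario with $\min_{i\in S}Y_i>C_0\rho$, and let $\rho^2\le t\le\rho$. Consider the plans $c\in\Re^S$ with

$$\theta\in[0,t]^A\times[0,\rho]^B .$$

By (P2), they lie within $C_0\rho$ of $Y$. Hence they belong to $T$ and are admissible. As a function of $\theta$, the cost has a Lipschitz gradient whose $B$-part vanishes at $0$. So these plans have loss at most $Ct$.

Their volume is at least $t^a\rho^{s-a}/C$. Each sampled point is therefore among them with probability at least $(t/\rho^2)^a/(CK)$. Consequently,

$$\operatorname{Prob}\{L(\mathcal D_K,\omega)>Ct\}\le\exp\big(-t/(C\rho^2)\big).$$

For $t>\rho$, the grid makes this probability zero. The constants do not depend on $K$ or $\omega$, which proves uniform integrability. ■

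**Lemma 3.3** *Let $\bar\omega$ be regular for $\bar x$, with $q:=q(\bar x,\bar\omega)\ge1$. For all $x\in\mathcal X$ near $\bar x$ and all nonempty menus $\mathcal M$,*
$$\mathbb E[L(x,\mathcal M,\omega)]\ge|\mathcal M|^{-2/q}/C .$$

*Proof.* Put $s':=\min\{l,s\}$ and $a':=\min\{l,a\}$. By (2.5) and the rank conditions, we can select $a'$ components of $F_A(x,c,\cdot)$, $s'-a'$ components of $Y_S(x,\cdot)$, and $l-s'$ components of $\omega$ whose Jacobian is nonsingular at $(\bar x,Y(\bar x,\bar\omega),\bar\omega)$. They form a uniformly bi-Lipschitz map on a small ball $U$ about $\bar\omega$, for all $(x,c)$ near $(\bar x,Y(\bar x,\bar\omega))$.

Suppose that $\omega\in U$ and $L(x,c,\omega)\le\delta$, with $\delta$ small. By Lemma 2.1, $\|Y-c\|\le C\sqrt\delta$ and $\|F_A(x,c,\omega)\|\le C\delta$. Hence, for every plan $c$,

$$p\{\omega\in U\mid L(x,c,\omega)\le\delta\}\le C\delta^{a'+(s'-a')/2}=C\delta^{q/2}.$$

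Take $\delta=\delta_0|\mathcal M|^{-2/q}$ with $\delta_0$ small. Then $L(x,\mathcal M,\omega)>\delta$ with probability at least $p(U)/2$. ■

**Theorem 3.1** *Under the assumptions of Section 2,*
$$C^{-1}K^{-2/Q}\le\Delta_K\le CK^{-2/Q},\qquad K\ge1 .$$
*If $(x_K,\mathcal M_K)$ solves (2.2) within $o(K^{-\alpha})$, every accumulation point of $\{x_K\}$ lies in $\mathcal X^{**}$.*

*Proof.* Lemma 3.2 at a point of $\mathcal X^{**}$ gives the upper bound, since the plan $0$ has zero loss on $\{q=0\}$. Hence $V(x_K)\to v_\infty$, and every accumulation point $\bar x$ lies in $\mathcal X^*$. Along a subsequence converging to $\bar x$, Lemma 3.3 gives

$$\Delta_K+o(K^{-\alpha})\ge K^{-2/Q(\bar x)}/C.$$

Together with the upper bound, this forces $Q(\bar x)=Q$. Applying it within a subsequence that realizes $\liminf K^\alpha\Delta_K$ shows that this lower limit is positive. Since $\Delta_K$ is nonincreasing, the lower bound holds for all $K$. ■

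**Example 3.1** Let $F=y-\omega$, with $\omega$ uniform on $[1,2]^m$, and let $f=-\sum_{i\le a}y_i+\sum_{i>a}y_i$, where $0\le a\le m$. With $R(z)=\|z\|^2$, the best recourse is $z_i=0$ for $i\le a$ and $z_i=1/2$ for $i>a$. The gap has order $K^{-2/(m+a)}$. In the linear case, the same data give the order $K^{-1/m}$.

## 4 Convergence Analysis

In this section we also assume that **$s\le l$ almost surely for each $x\in\mathcal X^{**}$**. This holds, for example, when $l\ge m$.

Fix $x\in\mathcal X^{**}$, and call a regular scenario *dominant* if $s+a=Q$. For such a scenario, put

$$
w(\omega):=\Big[\Gamma(1+Q/2)\,(2\pi)^{-(s-a)/2}\,|\det J|\,\sqrt{\det H}\,\prod_{i\in A}\lambda_i\Big]^{\alpha}.\tag{4.1}
$$

Empty products and determinants equal one. By (P2), $w$ is bounded. Scaling and integration of $e^{-g_\omega}$ give

$$
|\det J|^{-1}\operatorname{vol}\{\theta\mid g_\omega(\theta)\le t\}=(t/w(\omega))^{1/\alpha}.\tag{4.2}
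$$

Let $dy$ denote $|S|$-dimensional Lebesgue measure on each face $\{y\in\Re^S\mid y_S>0\}$, $S\neq\emptyset$. Near a dominant scenario, $Y_S(x',\omega)$ and $l-s$ components of $\omega$ form $C^1$ coordinates $(y,\zeta)$. These depend continuously on $x'$ near $x$. Hence the image under $Y(x,\cdot)$ of $w\,dp$, restricted to dominant scenarios, has a density $h_x$ with respect to $dy$. Define

$$
I(x):=\Big(\int h_x^{1/(1+\alpha)}dy\Big)^{1+\alpha},\qquad I^*:=\inf_{x\in\mathcal X^{**}}I(x).\tag{4.3}
$$

The integral is finite, because $h_x$ is integrable and has bounded support.

A *cutoff* is a continuous function $\chi:\Omega\to[0,1]$ with compact support in the dominant scenarios. The same coordinates show that the image under $Y(x',\cdot)$ of $\chi\,dp$, or of $\chi w\,dp$, has a density that is continuous in $(x',y)$.

### 4.1 Bounds for the scaled gap

**Theorem 4.1** *Under the assumptions of Section 2, if $s\le l$ almost surely for each $x\in\mathcal X^{**}$, then*

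$$
\frac{I^*}{1+\alpha}\le\liminf_{K\to\infty}K^\alpha\Delta_K\le\limsup_{K\to\infty}K^\alpha\Delta_K\le\Gamma(1+\alpha)\,I^*.
$$

*Proof.* (i) Fix $x\in\mathcal X^{**}$ and $\eta>0$. Let $\nu$ be a probability density for $dy$ that is continuous and positive on each face. Form a menu from $\mathcal D_{\lfloor\eta K\rfloor}$ and $K$ independent samples from $\nu$.

For a dominant $\omega$, Lemma 2.1 and (4.2) show that the probability of all $K$ samples having loss above $tK^{-\alpha}$ tends to

$$\exp\big(-\nu(Y)(t/w)^{1/\alpha}\big).$$

The integral of this expression over $t>0$ is $\Gamma(1+\alpha)\,w\,\nu(Y)^{-\alpha}$. By Lemma 3.2, $K^\alpha$ times the loss of the whole menu is uniformly integrable, and it tends to zero in mean on the other scenarios. The menu has at most $(1+C\eta)K$ plans. Letting $\eta\to0$ gives

$$\limsup K^\alpha\Delta_K\le\Gamma(1+\alpha)\int h_x\nu^{-\alpha}dy .$$

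The last integral equals $I(x)$ for the density $\nu^*$ proportional to $h_x^{1/(1+\alpha)}$. To approach this value, take continuous probability densities $\nu_j\to\nu^*$ almost everywhere. Use $(1-\epsilon)\nu_j+\epsilon\nu_0$, where $\nu_0$ is a continuous density bounded away from zero on bounded sets. Let $j\to\infty$, by dominated convergence, and then let $\epsilon\to0$.

(ii) Take $(x_K,\mathcal M_K)$ as in Theorem 3.1. Pass to a subsequence that realizes the lower limit and has $x_K\to x\in\mathcal X^{**}$. Let $\chi\neq0$ be a cutoff, and let $h$ be the density of the image of $\chi w\,dp$ under $Y(x,\cdot)$. For $\eta>0$, put

$$
b:=\int h^{1/(1+\alpha)}dy,\qquad \nu:=(h+\eta)^{1/(1+\alpha)}/b,\qquad \tau(\omega):=w(\omega)\,\nu(Y(x,\omega))^{-\alpha}.
$$

With $\delta:=K^{-\alpha}$, we have

$$
L(x_K,\mathcal M_K,\omega)/\delta\ \ge\ \tau(\omega)-\sum_{c\in\mathcal M_K}\big(\tau(\omega)-L(x_K,c,\omega)/\delta\big)_+ .\tag{4.4}
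$$

We claim that, for any sequence of plans $c_K$,

$$
\limsup K\int\chi\,\big(\tau-L(x_K,c_K,\omega)/\delta\big)_+dp\le\frac{\alpha}{1+\alpha}\,b^{1+\alpha}.\tag{4.5}
$$

By (2.3), the integrand vanishes unless $\|Y(x_K,\omega)-c_K\|\le C\sqrt\delta$. So we may assume that $c_K\to\bar c\in Y(x,\operatorname{supp}\chi)$.

Use a partition of unity and the coordinates $(y,\zeta)$ belonging to $x_K$. For fixed $\zeta$, the map

$$y\mapsto\theta=F_S(x_K,y,\omega(y,\zeta))-F_S(x_K,c_K,\omega(y,\zeta))$$

has Jacobian $J+O(\|y-c_K\|)$. It is thus a valid change of variables near $\bar c$. Next substitute $\theta=(\delta\theta_A',\sqrt\delta\,\theta_B')$, which contributes the factor $\delta^{Q/2}=1/K$. By (2.4), $L/\delta\ge(1-o(1))g_\omega(\theta')$ wherever the integrand is nonzero. By (4.2),

$$
|\det J|^{-1}\int(\tau-g_\omega(\theta'))_+\,d\theta'=\int_0^\tau(t/w)^{1/\alpha}dt=\frac{\alpha}{1+\alpha}\,w\,\nu^{-1-\alpha}.
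$$

Dominated convergence and integration over $\zeta$ now bound the left side of (4.5) by $\frac{\alpha}{1+\alpha}h(\bar c)\nu(\bar c)^{-1-\alpha}$. This proves the claim.

Integrating (4.4) against $\chi\,dp$ and using (2.2) gives

$$\liminf K^\alpha\Delta_K\ge\int h\nu^{-\alpha}dy-\frac{\alpha}{1+\alpha}b^{1+\alpha}.$$

As $\eta\to0$, the right side tends to $b^{1+\alpha}/(1+\alpha)$. Finally, let $\chi$ increase to the indicator of the dominant scenarios. Then $b^{1+\alpha}\to I(x)\ge I^*$. ■

### 4.2 Limiting behavior of the scaled gap

**Theorem 4.2** *Let the assumptions of Theorem 4.1 hold. In the quadratic case, suppose also that $F=F_0(x,y)+F_1(\omega)$. Then $K^{2/Q}\Delta_K$ converges to a positive finite limit.*

*Proof.* We charge a price for each plan and study

$$W_\delta(x'):=\inf_{\mathcal M}\big\{\delta^{1/\alpha}|\mathcal M|+\mathbb E[L(x',\mathcal M,\omega)]/\delta\big\}.$$

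Fix $x\in\mathcal X^{**}$, a cutoff $\chi$, and $M>0$. Let $W_\delta(x';\chi,M)$ be the same infimum with the second term replaced by $\int\chi\min\{M,L/\delta\}\,dp$. We allow the empty menu here, with truncated loss $M$. Thus only menus with $\delta^{1/\alpha}|\mathcal M|\le M$ matter. In (i)–(iii) we show that $W_\delta(x';\chi,M)$ converges as $(\delta,x')\to(0,x)$.

(i) *Reduction to finitely many loss functions.* By (2.3), a plan matters for $\omega$ only if it is close to $Y(x',\omega)$. The parts of $Y(x,\operatorname{supp}\chi)$ in different faces are disjoint compact sets. We may therefore treat one support $S$ at a time, and then $a=Q-s$ is fixed.

Use the coordinates $\xi(c):=c_S$ in the linear case, and $\xi(c):=-(F_0)_S(x',c)$ in the quadratic case. Only plans in $\Re^S$ need be considered. In the linear case, this is because $Z=\emptyset$. In the quadratic case, $\theta=\xi(c)-\xi(Y)$. Replacing $c$ by the plan in $\Re^S$ with the same $\xi$ therefore preserves $\theta$ and removes the term $\gamma^Tc_Z$ from (2.4).

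Given $\eta>0$, write $\chi=\sum_j\chi_j$ with finitely many cutoffs $\chi_j$. Choose them so that, on each support, $A=A_j$ is constant and $\lambda,H,J$ vary by at most $\eta$. Choose $\omega_j\in\operatorname{supp}\chi_j$ and put

$$
G_j(e):=\begin{cases}\min\{M,\ g_{\omega_j}(-J(\omega_j)e)\}&\text{in the linear case},\\ \min\{M,\ g_{\omega_j}(e)\}&\text{in the quadratic case}.\end{cases}
$$

Let $D_{j,N}$ multiply the coordinates in $A_j$ by $N$ and leave the others unchanged. Take $N=\delta^{-1/2}$ and $e=ND_{j,N}(\xi(c)-\xi(Y))$.

For small $\delta$, $x'$ near $x$, and $\omega\in\operatorname{supp}\chi_j$, Lemma 2.1 gives the following comparison. Both $\min\{M,L/\delta\}$ and $G_j(e)$ equal $M$ when $\|e\|$ exceeds a constant $\rho$. They differ by at most $C\eta$ outside a set $E_j$ of volume at most $C\eta$. In the linear case, $E_j$ is a $C\eta$-neighborhood of the boundary of the cone $\{J(\omega_j)e\le0\}$ within $\|e\|\le\rho$. In the quadratic case it is empty. The constants $C,\rho$ do not depend on $\eta$.

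Let $p_j$ be the continuous density of the image of $\chi_j\,dp$ under $\xi\circ Y$ at $x'=x$. The sum $\sum_jp_j$ is bounded independently of $\eta$. We use

$$
\Big|\min_c u_c-\min_c u_c'\Big|\le\sum_c|u_c-u_c'|.\tag{4.6}
$$

Since $\det(ND_{j,N})=\delta^{-1/\alpha}$, each plan contributes an error of at most $(C\eta+o(1))\delta^{1/\alpha}$. So the part of $W_\delta(x';\chi,M)$ belonging to $S$ is within $C\eta+o(1)$ of

$$
\inf_{\mathcal M\subset\Re^S}\Big\{N^{-s-a}|\mathcal M|+\sum_j\int\min_{c\in\mathcal M}G_j\big(ND_{j,N}(c-\xi)\big)\,p_j(\xi)\,d\xi\Big\}.\tag{4.7}
$$

(ii) *Constant densities.* For constants $p_j\ge0$, $N\ge1$ and a bounded Borel set $E$, define

$$b_N(E):=\inf_{\mathcal M}\Big\{N^{-a}|\mathcal M|+\sum_jp_j\int_E\min_{c\in\mathcal M}G_j\big(D_{j,N}(c-\xi)\big)\,d\xi\Big\}.$$

This set function is translation invariant, monotone and subadditive. It is additive on sets more than $2\rho$ apart, and $b_N(E)\le M\operatorname{vol}(E)\sum_jp_j$. Covering and packing a large cube with copies of $[0,t]^s$ shows that $\beta_N:=\lim_{t\to\infty}t^{-s}b_N([0,t]^s)$ exists and that

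$$(t+3\rho)^{-s}\,b_N([0,t]^s)\le\beta_N\le t^{-s}\,b_N([0,t]^s).$$

In particular, the convergence is uniform in $N$.

We next show that $\beta_N$ converges as $N\to\infty$. A single dilation cannot do this when the sets $A_j$ differ. Instead, we refine a menu for all of them simultaneously.

Number the coordinates $1,\dots,s$. Put $\epsilon:=N^{-1/2}$, let $t$ be a multiple of $\epsilon$, and let $k>1$ satisfy $k\equiv1\pmod{s!}$. Consider the $k^a$ polynomials $P$ of degree less than $a$ over $\mathbb Z/k\mathbb Z$, with values represented in $\{0,\dots,k-1\}$. The relevant Vandermonde determinants are invertible modulo $k$. Hence the values of $P$ at any $a$ of the points $1,\dots,s$ can be prescribed arbitrarily.

Replace each plan $c$ by the $k^a$ plans

$$c_i^P:=\epsilon\Big(\lfloor c_i/\epsilon\rfloor+\frac{P(i)+\{c_i/\epsilon\}}{k}\Big),\qquad i=1,\dots,s,$$

where $\{\cdot\}$ is the fractional part. When $N$ is replaced by $kN$, the total price of the menu does not increase.

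Fix $j$. Each $\xi'\in[0,t)^s$ has a unique representation

$$\xi_i'=\epsilon\Big(\lfloor\xi_i/\epsilon\rfloor+\frac{k_i+\{\xi_i/\epsilon\}}{k}\Big)\quad(i\in A_j),\qquad \xi_i'=\xi_i\quad(i\notin A_j),$$

with $k_i\in\{0,\dots,k-1\}$. The map $\xi'\mapsto\xi$ preserves Lebesgue measure on the cube.

Outside a fraction $O(\epsilon)$ of the cube, every $\xi_i$ with $i\in A_j$ is farther than $\rho/N$ from $\epsilon\mathbb Z$. At such a point, any plan with $G_j(D_{j,N}(c-\xi))<M$ satisfies $\lfloor c_i/\epsilon\rfloor=\lfloor\xi_i/\epsilon\rfloor$ on $A_j$. Choose $P$ with $P(i)=k_i$ on $A_j$. Then

$$kN(c_i^P-\xi_i')=N(c_i-\xi_i)\quad(i\in A_j),\qquad |c_i^P-c_i|\le\epsilon\quad(i\notin A_j).$$

The function $G_j$ is Lipschitz in the coordinates outside $A_j$. Therefore

$$\beta_{kN}\le\beta_N+CN^{-1/2}.\tag{4.8}$$

Moreover, $\beta_{N'}-\beta_N\to0$ uniformly as $N'/N\to1$. This follows from (4.6), because relevant menus have $O(N^at^s)$ plans and dilations act continuously on $M-G_j$ in $L^1$. Consecutive values of $k$ have ratio tending to one. Thus (4.8) gives $\limsup_{N'\to\infty}\beta_{N'}\le\beta_N+CN^{-1/2}$ for every $N$. Hence $\beta_N$ has a limit $\beta((p_j)_j)$, which is $M$-Lipschitz in each $p_j$.

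(iii) *Variable densities.* Divide the support of the densities in (4.7) into small cubes, freeze the densities on each cube, and dilate by $N$. Subadditivity gives an upper bound. Additivity on slightly shrunken cubes gives a lower bound. By (ii), expression (4.7) converges to

$$\int\beta\big((p_j(\xi))_j\big)\,d\xi.\tag{4.9}$$

Since $\eta$ was arbitrary, $W_\delta(x';\chi,M)$ converges. Let $W(x)$ be the supremum of these limits over $\chi$ and $M$.

(iv) *Removal of the truncation.* Clearly $\liminf W_\delta(x')\ge W(x)$ as $(\delta,x')\to(0,x)$. Conversely, take $x'=x$. Add $\mathcal D_K$, with $K=\lfloor\eta\delta^{-1/\alpha}\rfloor$, to a nearly optimal menu for $W_\delta(x;\chi,M)$. With $U_\delta:=L(x,\mathcal D_K,\omega)/\delta$, we obtain

$$W_\delta(x)\le W_\delta(x;\chi,M)+C\eta+\mathbb E[U_\delta\,1_{\{U_\delta>M\}}]+\mathbb E[(1-\chi)U_\delta].$$

For fixed $\eta$, Lemma 3.2 makes the upper limits of the last two terms arbitrarily small through the choice of $M$ and $\chi$. Hence $W_\delta(x)\to W(x)<\infty$.

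By (2.2),

$$\min_K\{\delta^{1/\alpha}K+\Delta_K/\delta\}=\inf_{x'\in\mathcal X}\{(V(x')-v_\infty)/\delta+W_\delta(x')\}.\tag{4.10}$$

Near-minimizers on the right accumulate in $\mathcal X^*$, and by Lemma 3.3 in $\mathcal X^{**}$. So (4.10) converges to $W^*:=\inf_{\mathcal X^{**}}W$. By Theorem 3.1, $0<W^*<\infty$.

(v) *Removal of the price.* Define $\Theta>0$ by

$$\min_{t>0}\,(t+\Theta t^{-\alpha})=W^*,\tag{4.11}$$

and let $t_0$ be the unique minimizer. With $t=\delta^{1/\alpha}K$, the expression minimized on the left of (4.10) is $t+K^\alpha\Delta_K\,t^{-\alpha}$. Choosing $\delta=(t_0/K)^\alpha$ shows that $\liminf K^\alpha\Delta_K\ge\Theta$.

A minimizer $K_\delta$ in (4.10) tends to infinity. The bound just proved and the uniqueness of $t_0$ force $\delta^{1/\alpha}K_\delta\to t_0$ and $K_\delta^\alpha\Delta_{K_\delta}\to\Theta$. Given $K$, take $\delta=((1+\eta)t_0/K)^\alpha$. Then $K_\delta\le K$ for large $K$, so $\limsup K^\alpha\Delta_K\le(1+\eta)^\alpha\Theta$. Let $\eta\to0$. ■

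### 4.3 Value of the limit for linear recourse

In the linear case $A=S$, so $r:=Q/2$ is the size of the dominant supports. Here $\lambda=d_S-J^{-T}\nabla_{y_S}f$ and $w=(r!\,|\det J|\prod_i\lambda_i)^{1/r}$.

Consider the instance $m=l=r$, $F=y-\omega$, $f=0$, $d=(1,\dots,1)^T$, with $\omega$ uniform on $[1,2]^r$. After a translation, its gap is

$$e_{r,K}:=\inf_{|\mathcal M|\le K}\int_{[0,1)^r}\min\Big\{\sum_i(\xi_i-c_i)\ \Big|\ c\in\mathcal M,\ c\le\xi\Big\}\,d\xi .$$

By Theorem 4.2, $\kappa_r:=\lim_KK^{1/r}e_{r,K}$ exists.

**Theorem 4.3** (i) *Let the assumptions of Theorem 4.1 hold in the linear case. If $\nabla_yf$ and $\partial_yF$ do not depend on $\omega$, then*
$$\lim_{K\to\infty}K^{1/r}\Delta_K=\kappa_r\,(r!)^{-1/r}\,I^* .$$

(ii) *We have $\kappa_1=1/2$, $\kappa_2=5/(3\sqrt3)$, and $\kappa_r/r\to1/\mathrm e$ as $r\to\infty$.*

*Proof.* (i) On each face, $T:=-\operatorname{diag}(\lambda)J$ is now a continuous function of $y=Y$. The functions in the preceding proof have the form $G_j(e)=G(T_je)$. Here $G(e)=\min\{M,\sum_ie_i\}$ for $e\ge0$, and $G(e)=M$ otherwise. Since $a=s$, $\beta_N$ does not depend on $N$.

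Let $\beta_{T,M}(t)$ be the value of $\beta$ for the single function $G(T\cdot)$ with weight $t$. If $p_j(y)>0$, then $\|T_j-T(y)\|\le C\eta$. By (4.6), the integrand in (4.9) is thus within $C\eta$ of $\beta_{T(y),M}(\sum_jp_j(y))$. Let $\eta\to0$, and then use monotone convergence in $\chi$ and $M$. This gives

$$W(x)=\int\beta_{T(y)}(\bar p(y))\,dy,\qquad \beta_T:=\sup_M\beta_{T,M},$$

where $\bar p$ is the density of $Y$ on the faces of dimension $r$.

Approximation by cubes shows that parallelepipeds give the same limit per unit volume as cubes. Write $\beta_1$ for $\beta_T$ at the identity matrix. A linear change of variables and homogeneity of the untruncated loss give

$$\beta_T(t)=|\det T|\,\beta_1(t/|\det T|),\qquad \beta_{\tau T}(t)=\beta_T(\tau t)\quad(\tau>0).$$

These identities imply $\beta_T(t)=\beta_1(1)\,(t|\det T|^{1/r})^{r/(r+1)}$. So $W(x)^{(r+1)/r}$ is a multiple of $I(x)$, with a factor depending only on $r$. By (4.11), $\Theta/I^*$ depends only on $r$. The cube instance, where $I^*=(r!)^{1/r}$, identifies this ratio.

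(ii) Theorem 4.1 gives

$$\frac r{r+1}(r!)^{1/r}\le\kappa_r\le\Gamma(1+1/r)(r!)^{1/r}.$$

Stirling's formula yields the asymptotic statement. For $r=1$, equally spaced plans attain the lower bound.

Let $r=2$. A *$k$-staircase* is a union of at most $k$ rectangles $[0,u_1)\times[0,u_2)$. We first show that every $k$-staircase $E$ satisfies

$$
\int_E(\tau-\xi_1-\xi_2)\,d\xi\le\frac{\tau^3}{6}\Big(1-\frac1{(2k+1)^2}\Big),\qquad \tau>0.\tag{4.12}
$$

By scaling, take $\tau=1$. Intersecting $E$ with the unit square does not decrease the integral, so a maximizing staircase exists. Suppose that it has exactly $j$ steps, where $1\le j\le k$.

Varying each of its $2j$ edges off the axes shows that the midpoint of that edge lies on $\xi_1+\xi_2=1$. Consecutive edges therefore have equal length, and this length is $\epsilon=2/(2j+1)$. The area is $j(j+1)\epsilon^2/2$, and the mean of $\xi_1+\xi_2$ is $(2j+1)\epsilon/3=2/3$. The integral is thus $\frac16(1-(2j+1)^{-2})$, which proves (4.12).

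Now take a menu with finite mean loss $\bar L$. Replace each $c$ by $\max\{c,0\}$, and discard repetitions and points outside $[0,1)^2$. Let $K$ be the number of remaining plans. One of them is $0$. Process the plans in decreasing order of $c_1+c_2$, assigning to $c$ all unassigned points $\xi\ge c$. This assigns each point to a best plan.

At every stage, the unassigned set is a staircase, initially with one rectangle. Suppose that $k_c$ of its rectangles have upper corners strictly greater than $c$ in both coordinates. Then the cell of $c$ is a translate of a $k_c$-staircase. In the unassigned set, those $k_c$ rectangles are replaced by at most two. The last plan, $0$, creates none. Hence $\sum_ck_c\le2K-1$.

The function $k\mapsto1-(2k+1)^{-2}$ is increasing and concave. Summing (4.12) over the cells gives

$$\tau-\bar L\le\frac4{25}K\tau^3 .$$

The choice $\tau^2=25/(12K)$ yields $\bar L\ge5/(3\sqrt{3K})$.

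For the reverse bound, take the lattice $\{\epsilon(i,j)\mid i\equiv j\pmod 3\}$. The three squares of side $\epsilon$ with lower corners $0$, $(\epsilon,0)$ and $(0,\epsilon)$ tile the plane under this lattice. The tiles meeting the unit square give $(1+o(1))/(3\epsilon^2)$ plans, with mean loss at most $(1+o(1))5\epsilon/3$. This proves $\kappa_2=5/(3\sqrt3)$. ■

**Remark 4.1** The planar argument follows the pattern of Fejes Tóth's moment theorem [4]. Staircase decompositions appear in the study of coverings by triangles [8]. The same L-shaped tile arises for lattices in the work of Wong and Coppersmith [18]. The lower bound above holds for every menu and every $K$.

**Remark 4.2** On the cube, a coordinate grid has constant $r/2$. For large $r$ and small target loss, it therefore needs $(\mathrm e/2+o(1))^r$ times as many plans as a Monte Carlo menu.

## 5 Conclusions

We have joined the here-and-now model to its wait-and-see counterpart by a family of menu problems. Under the assumptions of Section 2, the exact rate of this passage is determined by the support and the binding constraints of the wait-and-see solution, together with the dimension of the noise. When the support size does not exceed that dimension, Monte Carlo menus are asymptotically optimal within the factor $\Gamma(2+2/Q)$. We have not proved convergence of the scaled gap when $s>l$, or for quadratic recourse with nonadditive constraint noise. The constants $\kappa_r$ for $r\ge3$ also remain undetermined.

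## Appendix: Proof of Proposition 2.1

(i) By (2.1), the best plan is the unique equilibrium. If its support is $S$, then (P2) determines it from $(\omega^1_S,\zeta)$. For $i\notin S$, the equation $F_i=0$ then determines $\omega_i^1$, so it holds only on a null set. Elsewhere $A=S$ and $B=Z=\emptyset$, and (2.1) gives $\lambda>0$. Finally, $\partial_{\omega_S^1}Y_S=-J^{-1}$ has rank $s$.

(ii) The function $\min_y\Phi$ is concave in $\omega^2$, and every best plan is a supergradient. Concave functions are differentiable almost everywhere, so the best plan is almost surely unique.

Fix $A\subseteq S$, and consider the scenarios whose best plan has these index sets. By (P2), there are uniformly bounded multipliers such that

$$
\nabla_yf_0+\omega^2-2\sigma(\partial_yF_0)^Tu+\sum_{i\in A}\lambda_i\nabla_y(F_0)_i-\gamma=0,\qquad \gamma\in\Re^{S^c}.\tag{A.1}
$$

The vector

$$\vartheta:=(Y_S,\ \lambda_A,\ F_{A^c},\ \gamma_{S^c},\ \zeta)$$

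has $l$ components and ranges over a bounded set. It determines $\omega^1=F-F_0$, and it determines $\omega^2$ through (A.1). Thus $\omega=\mathcal T(\vartheta)$, where $\mathcal T$ is locally Lipschitz. Moreover, $\mathcal T$ is $C^1$ wherever no component of $F_{A^c}$ vanishes.

The image under $\mathcal T$ of a bounded slab of width $t$ has probability $O(t)$. This proves $p(0<Y_i\le t)\le Ct$. It also shows that all components of $\lambda_A$, $F_{A^c}$ and $\gamma_{S^c}$ are almost surely nonzero. Optimality then gives $\lambda_A>0$ and $\gamma_Z>0$, and shows that $H$ is positive semidefinite.

By Sard's theorem, $\partial\mathcal T(\vartheta)$ is almost surely nonsingular. Suppose that $He=0$ for some $e\neq0$. Keep $\omega$, $z_A=0$ and $y_{S^c}=0$ fixed, and move $z_B$ by $te$. Along this curve, define $\lambda_A$ and $\gamma_{S^c}$ as the partial derivatives of the cost in the coordinates $(z_S,y_{S^c})$. Since $\nabla_{z_B}\psi=o(t)$, equation (A.1) holds up to $o(t)$. Hence $\mathcal T(\vartheta(t))=\omega+o(t)$ with $\vartheta'(0)\ne0$, a contradiction. So $H$ is positive definite.

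By Lemma 2.1, $\vartheta$ is locally a $C^1$ function of $\omega$, and $\mathcal T(\vartheta(\omega))=\omega$. Therefore $\partial_\omega\vartheta$ is nonsingular and $\partial_\omega Y_S$ has rank $s$. The other rank condition follows from (2.5). Since $l\ge2m$, no Lipschitz condition on $Y$ is required. ■
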